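# Bias and Mean-Squared Error of Switchback Experiments: A Short Proof and a Finite-Sample Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong, Chin, and Taylor (2024) decompose the bias and mean-squared error (MSE) of the Horvitz–Thompson estimator in a switchback experiment with carryover effects, periodicity, correlated outcomes, and simultaneous experiments. We give a short, self-contained proof of this decomposition in its full generality. When treatments are coded as signs, the time-integrated error from the primary experiment is a quadratic polynomial in those signs. Its constant term is the carryover bias, and the squares of its other coefficients sum to the variance. The proof also shows that the MSE formula as originally printed is not exact for a finite number $n$ of events: it omits a nonnegative term of order $1/n$. We recover every printed term, identify the missing one, and prove the exact identity for every $n$.

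*Key words:* Switchback Experiment, Carryover Effect, Simultaneous Intervention, Horvitz–Thompson Estimator, Orthogonal Expansion

## 1. Introduction

When the users of a marketplace interact, a platform often tests a product change by turning it on and off for the whole market. The accuracy of such a switchback experiment depends on when the switches occur. Choosing these times calls for a formula that links the design to the estimation error.

Xiong, Chin, and Taylor (2024), henceforth XCT, give such a formula for event-level data in continuous time. Their Theorem 4.1 decomposes the bias of the Horvitz–Thompson (HT) estimator, and their main result, Theorem 4.2, decomposes its MSE. The proof uses eleven lemmas. It splits the error into four parts, expands their pairwise products, and evaluates the resulting sums case by case, according to which of up to four interval indices coincide.

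This paper avoids that case analysis by writing the error in an orthonormal basis before squaring it.

### 1.1. Summary of Contributions

Our first contribution is a proof in three steps.

1. We average over the event times once, by an identity that serves every term except the measurement error.
2. We write the averaged error from the primary experiment as a quadratic polynomial in independent signs, and read off its mean and variance.
3. We observe that the statistics XCT use for simultaneous experiments are expectations against the same signs. The remaining formulas then follow by linearity.

The proof uses only conditional expectation and independence. It allows any partition of time, event density, carryover kernel, and error covariance. It also allows any number of simultaneous experiments, whose effects may interact arbitrarily with the primary treatment. The additive special case, which takes XCT four more lemmas, needs one more expansion.

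Our second contribution is a correction. Read as a finite-sample identity, XCT's Theorem 4.2 is false (Example 3.1). Three of its closed forms treat an event paired with itself as two independent events. We prove that these closed forms are exact for the time-integrated errors, and we give the terms that must be added for $n$ events. For marketplace outcomes in $[0,1]$, the total correction lies between $0$ and $4/n$. The bias theorem holds as printed.

### 1.2. Related Work

The model, the interval-level statistics, and the form of the decomposition are due to XCT. Theirs is the only earlier proof of the general decomposition that we know. Their preliminary paper (Xiong et al. 2023) treats additive effects. Bojinov et al. (2023) and Hu and Wager (2022) analyze switchbacks under finite carryover and geometric mixing, respectively.

Two recent papers on switchbacks have points of contact with our argument. Hu (2026) also represents the error of an HT estimator pathwise before taking second moments, for a pure-exposure estimator under renewal designs. Pankratev (2026) approximates the variance of the difference in means in a multi-market model. His formula has a term inversely proportional to the number of observations that is analogous to our correction.

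The tools are classical. Step 1 is the law of total covariance. Step 2 is the Fourier–Walsh expansion with Parseval's identity (O'Donnell 2014, Chapter 1), a special case of the decomposition of Hoeffding (1948). Agarwal et al. (2024) and Loomba and Eckles (2026) use this expansion for outcomes under network interference. Yu et al. (2022) compute variances of linear estimators under additive network effects. Sävje et al. (2021) relate the HT estimator under unknown interference to the effect of a unit's own treatment averaged over the other assignments, which is also the idea behind the bias formula. What we add is the short derivation of the XCT decomposition from these tools, and its correction.

## 2. Problem Setup

We work in the model of XCT. The horizon $[0,T]$ is partitioned into intervals $\mathcal I_1,\dots,\mathcal I_M$. The partition is fixed; if it is drawn at random, all statements are conditional on it. Interval $m$ receives the assignment $W^{(m)}\in\{0,1\}$, and $W_t=W^{(m)}$ for $t\in\mathcal I_m$. We write $\mathbf W$ for this primary design and $\mathbf W^{\mathrm s}$ for the designs of all simultaneous experiments together.

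The marketplace has deterministic potential outcomes $Y_t(\mathbf w,\mathbf w^{\mathrm s})$ and realized outcome $Y_t=Y_t(\mathbf W,\mathbf W^{\mathrm s})$. The part due to the simultaneous experiments is
$$D_t=Y_t(\mathbf W,\mathbf W^{\mathrm s})-Y_t(\mathbf W,\mathbf 0).$$
Events $i=1,\dots,n$ occur at random times $t_i$ with density $f$. Event $i$ has outcome $Y^{(i)}=Y_{t_i}+\varepsilon^{(i)}$, where $\varepsilon^{(i)}$ is a measurement error.

For a possibly random function $g_t$ of time, we write
$$\langle g_t\rangle_m=\int_{\mathcal I_m}g_t f(t)\,dt,\qquad \langle g_t\rangle=\sum_{m}\langle g_t\rangle_m,\qquad \bar g=\frac1n\sum_{i=1}^n g_{t_i}.$$
All outcomes, effects, and errors are taken to be square integrable, with time weighted by $f$.

### 2.1. Estimands

The target is the global average treatment effect
$$\delta^{\rm gate}=\langle\delta^{\rm gate}_t\rangle,\qquad \delta_t^{\rm gate}=Y_t(\mathbf 1,\mathbf 0)-Y_t(\mathbf 0,\mathbf 0).$$

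### 2.2. Post-Experiment Estimation

Code the treatments as signs, $Z^{(m)}=2W^{(m)}-1$ and $Z_t=2W_t-1$. With treatment probability $1/2$, the HT estimator (Horvitz and Thompson 1952) is
$$\hat\delta^{\rm gate}=\frac1n\sum_{i=1}^n\left[\frac{W_{t_i}}{1/2}-\frac{1-W_{t_i}}{1/2}\right]Y^{(i)}=\frac2n\sum_{i=1}^n Z_{t_i}Y^{(i)}.$$
Set
$$p_t=2Z_tY_t(\mathbf W,\mathbf 0)-\delta^{\rm gate},\qquad q_t=2Z_tD_t .$$
The estimation error is then
$$\hat\delta^{\rm gate}-\delta^{\rm gate}=\underbrace{\bar p}_{\mathcal E_{\rm prim}}+\underbrace{\bar q}_{\mathcal E_{\rm simul}}+\underbrace{\frac2n\sum_{i=1}^n Z_{t_i}\varepsilon^{(i)}}_{\mathcal E_{\rm meas}}.\tag{2.1}$$
The terms $\mathcal E_{\rm simul}$ and $\mathcal E_{\rm meas}$ are those of XCT. The term $\mathcal E_{\rm prim}$ is their $\mathcal E_{\rm inst}+\mathcal E_{\rm carryover}$, which we do not need to split.

## 3. Analysis of Switchback Design

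Section 3.1 lists the assumptions, Section 3.2 defines the statistics that appear in the formulas, and Section 3.3 states the results. The proofs are in Appendix B.

### 3.1. Assumptions

The first two assumptions are XCT's Assumptions 4.1 and 4.2.

**Assumption 3.1 (Exogeneity of events).** Given $(\mathbf W,\mathbf W^{\rm s})$, the times $t_1,\dots,t_n$ are independent with density $f$.

**Assumption 3.2 (Carryover effects).** For every $t$ there is a kernel $d^{\rm co}_t$ with $\int d_t^{\rm co}(u)f(u)\,du=1$ such that
$$Y_t(\mathbf w,\mathbf 0)=Y_t(\mathbf 0,\mathbf 0)+w_t\,\delta_t^{\rm inst}+\delta_t^{\rm co}(\mathbf w),\qquad \delta_t^{\rm co}(\mathbf w)=\delta_t^{\rm co}\int w_u\,d_t^{\rm co}(u)f(u)\,du .$$

In particular, $\delta_t^{\rm gate}=\delta_t^{\rm inst}+\delta_t^{\rm co}$. We write $\delta^{\rm inst}=\langle\delta_t^{\rm inst}\rangle$ and $\delta^{\rm co}=\langle\delta_t^{\rm co}\rangle$.

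XCT take the measurement errors to be centered and independent of the designs, with covariances determined by the event times. They use these properties in their proofs without numbering them. We need only the following moment conditions.

**Assumption 3.3 (Measurement errors).** For all $i$ and $j$, $\mathbb E[\varepsilon^{(i)}\mid \mathbf W,\mathbf W^{\rm s},t_i,t_j]=0$. There are functions $v$ and $c$ such that
$$\mathbb E[(\varepsilon^{(i)})^2\mid t_i]=v(t_i),\qquad \mathbb E[\varepsilon^{(i)}\varepsilon^{(j)}\mid \mathbf W,t_i,t_j]=c(t_i,t_j)\quad(i\ne j).$$

The next condition is used only in Proposition 3.1. It is the additive model under which XCT prove their Proposition 4.1 and its extension to several experiments.

**Condition 1 (Additivity of intervention effects).** There are $K$ simultaneous experiments. Experiment $\ell$ has fixed intervals $\mathcal I^{\rm s}_{\ell k}$ partitioning $[0,T]$, with assignments $W_\ell^{{\rm s}(k)}$. All these assignments are independent fair coins, and
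$$D_t=\sum_{\ell=1}^K\left[W^{\rm s}_{\ell,t}\,\delta^{\rm s.inst}_{\ell,t}+\delta^{\rm s.co}_{\ell,t}\int W^{\rm s}_{\ell,u}\,d^{\rm s.co}_{\ell,t}(u)f(u)\,du\right],\qquad \int d^{\rm s.co}_{\ell,t}(u)f(u)\,du=1 .$$

### 3.2. Interval-Level Statistics

All the statistics below, except the last, are those of XCT.

*Events, control outcomes, and treatment effects.* Let
$$\mu^{(m)}=\langle1\rangle_m,\quad \mu^{(m)}_{Y^{\rm ctrl}}=\langle Y_t(\mathbf 0,\mathbf 0)\rangle_m,\quad \Xi^{(m)}=\langle\delta_t^{\rm gate}\rangle_m,\quad \Xi^{{\rm inst},(m)}=\langle\delta_t^{\rm inst}\rangle_m .$$

*Measurement errors.* Let
$$V^{(m)}=\langle v(t)\rangle_m,\qquad C^{(m)}=\int_{\mathcal I_m}\int_{\mathcal I_m}c(t,u)f(u)f(t)\,du\,dt .$$

*Carryover effects.* The carryover from interval $k$ into interval $m$ is
$$I^{(m,k)}=\Big\langle\delta_t^{\rm co}\int_{\mathcal I_k}d_t^{\rm co}(u)f(u)\,du\Big\rangle_m ,\qquad I^{(m)}=I^{(m,m)}.$$

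*Simultaneous interventions.* Let $\delta_t^{\rm simul}(\mathbf W)=\mathbb E[D_t\mid\mathbf W]$ and
$$S^{(m)}=\Big\langle \mathbb E[\delta_t^{\rm simul}(\mathbf W)\mid W^{(m)}=1]-\mathbb E[\delta_t^{\rm simul}(\mathbf W)\mid W^{(m)}=0]\Big\rangle_m .$$
The second-order statistics $S_{\rm var}^{(m,k)}$ and $S_{\rm cov}^{(m,k)}$ are recalled in Appendix A.

*Randomness of event times.* For functions $g_t$ and $h_t$ determined by the designs, let
$$\rho(g,h)=\mathbb E\big[\langle g_th_t\rangle-\langle g_t\rangle\langle h_t\rangle\big].$$
This is their covariance at one random event time, averaged over the designs. It does not depend on $n$.

### 3.3. Main Results

The first theorem is XCT's Theorem 4.1, without their restriction on the law of $\mathbf W^{\rm s}$.

**Theorem 3.1 (Estimation Bias).** *Let Assumptions 3.1–3.3 hold. Let $W^{(1)},\dots,W^{(M)}$ be independent fair coins, independent of $\mathbf W^{\rm s}$. Then*
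$$\mathbb E[\hat\delta^{\rm gate}-\delta^{\rm gate}]=b+\sum_{m}S^{(m)},\qquad\text{where}\quad b=\sum_m I^{(m)}-\delta^{\rm co}.$$

The number $b$ is the carryover bias, which XCT denote by $\operatorname{Bias}(\mathcal E_{\rm carryover})$. It enters the MSE as follows.

**Theorem 3.2 (Mean-Squared Error).** *Under the assumptions of Theorem 3.1, for every $n\ge1$,*
$$\mathbb E\big[(\hat\delta^{\rm gate}-\delta^{\rm gate})^2\big]=\operatorname{Var}(\mathcal E_{\rm meas})+b^2+\operatorname{Var}(\mathcal E_{\rm prim})+\mathbb E[\mathcal E_{\rm simul}^2]+2\,\mathbb E[\mathcal E_{\rm prim}\mathcal E_{\rm simul}],\tag{3.1}$$
*where*
$$\operatorname{Var}(\mathcal E_{\rm meas})=4\sum_m\Big(\frac1nV^{(m)}+\frac{n-1}{n}C^{(m)}\Big),\tag{3.2}$$
$$\operatorname{Var}(\mathcal E_{\rm prim})=\sum_m\big(\Xi^{(m)}+2\mu^{(m)}_{Y^{\rm ctrl}}\big)^2+\sum_m\sum_{k\ne m}\Big(\big[I^{(m,k)}\big]^2+I^{(m,k)}I^{(k,m)}\Big)+\frac{\rho(p,p)}n,\tag{3.3}$$
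$$\mathbb E[\mathcal E_{\rm simul}^2]=\sum_{m,k}S_{\rm var}^{(m,k)}+\frac{\rho(q,q)}n,\tag{3.4}$$
$$\mathbb E[\mathcal E_{\rm prim}\mathcal E_{\rm simul}]=\sum_{m,k}S_{\rm cov}^{(m,k)}+\frac{\rho(p,q)}n.\tag{3.5}$$

Deleting the three $\rho$ terms gives XCT's Theorem 4.2 term for term. Our proof shows that what remains of (3.3)–(3.5) is exact when the sample means $\bar p,\bar q$ are replaced by the integrals $\langle p_t\rangle,\langle q_t\rangle$.

For the estimator itself, the true MSE exceeds the printed one by $R/n$, where
$$R=\rho(p+q,p+q)=4\,\mathbb E\big[\langle Y_t^2\rangle-\langle Z_tY_t\rangle^2\big]\ge0 .$$
The printed formula is therefore exact if and only if, almost surely, $Z_tY_t$ is constant for $f$-almost every $t$. This fails whenever outcomes are positive and at least two intervals have positive mass. The following example confirms the discrepancy directly.

**Example 3.1 (The correction is needed).** Take a uniform density and $M\ge2$ equal intervals. Let all potential outcomes equal $1$, with no measurement error, so that $\delta^{\rm gate}=0$. The only nonzero term in the printed formula is $\sum_m(2\mu^{(m)}_{Y^{\rm ctrl}})^2=4/M$. For $n=1$, however, the estimator equals $\pm2$ and its MSE is $4$. For general $n$, two distinct events share an interval with probability $1/M$, so the MSE is
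$$\frac4{n^2}\Big(n+\frac{n(n-1)}M\Big)=\frac4M+\frac4n\Big(1-\frac1M\Big).$$
This agrees with Theorem 3.2, since $R=4(1-1/M)$.

The omission arises in XCT's Appendix C.3, where averages $n^{-2}\sum_{i,j}$ are replaced by the value of a summand with $i\neq j$. The summands with $i=j$ are handled separately only for the measurement errors.

Under additivity, the simultaneous terms take the closed forms of XCT's Proposition 4.1 and its extension. Define
$$G^{(m)}=\sum_{\ell}\big\langle\delta^{\rm s.inst}_{\ell,t}+\delta^{\rm s.co}_{\ell,t}\big\rangle_m,\qquad 
L_\ell^{(m,k)}=\Big\langle \mathbf 1\{t\in\mathcal I^{\rm s}_{\ell k}\}\,\delta^{\rm s.inst}_{\ell,t}+\delta^{\rm s.co}_{\ell,t}\int_{\mathcal I^{\rm s}_{\ell k}}d^{\rm s.co}_{\ell,t}(u)f(u)\,du\Big\rangle_m .$$

**Proposition 3.1.** *Under the assumptions of Theorem 3.1 and Condition 1, $\sum_mS^{(m)}=0$ and*
$$\sum_{m,k}S^{(m,k)}_{\rm var}=\sum_m\big[G^{(m)}\big]^2+\sum_{m,\ell,k}\big[L_\ell^{(m,k)}\big]^2,\qquad 
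\sum_{m,k}S^{(m,k)}_{\rm cov}=\sum_m\big(\Xi^{(m)}+2\mu^{(m)}_{Y^{\rm ctrl}}\big)G^{(m)} .$$

## 4. Discussion and Conclusion

The expansion in signs explains the shape of the XCT decomposition. The constant term of the averaged error is the carryover bias. The linear terms measure chance imbalance of the outcome level between the two arms. The quadratic terms measure carryover between pairs of intervals. An additive simultaneous experiment shifts the linear coefficients and adds products of its own signs with the primary ones. This is why only linear coefficients appear in the cross term of Proposition 3.1.

The correction has the same order in $n$ as the term $4\sum_mV^{(m)}/n$ that XCT retain, and it matters when intervals contain few events. With many events it has little effect on the choice of design. If $|Y_t|\le1$, then $0\le R\le4$, so the printed formula correctly ranks any two designs covered by the theorem whose printed MSEs differ by more than $4/n$.

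## Appendix A. Definition of Notations in Theorem 3.2

We recall the definitions from XCT's Appendix B.3, naming the two contrasts that recur there. For a function $F$ of $\mathbf W$ and $m\ne k$, let $F_{xy}=\mathbb E[F\mid W^{(m)}=x,\,W^{(k)}=y]$ and
$$\Delta_{mk}F=\tfrac14(F_{11}-F_{10}-F_{01}+F_{00}),\qquad \Delta^\dagger_{mk}F=\tfrac12(F_{11}-F_{10}).$$
For $m=k$, let $\Delta_{mm}F=\mathbb E F$ and $\Delta_{mm}^\dagger F=\mathbb E[F\mid W^{(m)}=1]$. Then
$$\begin{aligned}
S_{\rm var}^{(m,k)}&=4\int_{\mathcal I_m}\int_{\mathcal I_k}\Delta_{mk}\big[\mathbb E[D_tD_u\mid\mathbf W]\big]f(u)f(t)\,du\,dt,\\
S_1^{(m,k)}&=2\big\langle\Delta_{mk}\big[\delta_t^{\rm simul}(\mathbf W)\big]\big\rangle_m,\\
S_2^{(m,k)}&=2\big\langle\Delta^\dagger_{mk}\big[\delta_t^{\rm simul}(\mathbf W)\big]\big\rangle_k,\\
S_3^{(m,k)}&=4\int_{\mathcal I_m}\int_{\mathcal I_k}\Delta_{mk}\big[\delta_t^{\rm co}(\mathbf W)\,\delta_u^{\rm simul}(\mathbf W)\big]f(u)f(t)\,du\,dt,
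\end{aligned}$$
and
$$S_{\rm cov}^{(m,k)}=\big(\delta^{\rm gate}\mu^{(k)}+2\mu^{(k)}_{Y^{\rm ctrl}}\big)S_1^{(m,k)}+\big(\Xi^{{\rm inst},(m)}-\delta^{\rm gate}\mu^{(m)}\big)S_2^{(m,k)}+S_3^{(m,k)}.\tag{A.1}$$

XCT write the coefficient of $S_2^{(m,k)}$ as $\Xi_{\rm dem}^{{\rm inst},(m)}-\delta^{\rm co}\mu^{(m)}$, with $\Xi_{\rm dem}^{{\rm inst},(m)}=\Xi^{{\rm inst},(m)}-\delta^{\rm inst}\mu^{(m)}$. This is the same number. Their definition of $S_2^{(m,k)}$ also contains a symbol $\delta^\dagger$, which we read as $\delta^{\rm simul}$, as their proofs do.

## Appendix B. Proof of Main Results

We prove Theorem 3.1, Theorem 3.2, and Proposition 3.1 in that order. Throughout, let
$$P=\langle p_t\rangle,\qquad Q=\langle q_t\rangle,\qquad a_m=\Xi^{(m)}+2\mu^{(m)}_{Y^{\rm ctrl}}.$$

Products of independent fair signs over distinct index sets are *orthonormal*, with the empty product equal to $1$. Indeed, each such product has square $1$. When two different ones are multiplied, some sign appears exactly once, so the expectation is zero.

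### B.1. Proof of Theorem 3.1

**Lemma B.1 (Expansion in signs).** *For every realization of $\mathbf W$,*
$$P=b+\sum_ma_mZ^{(m)}+\sum_{m<k}\big(I^{(m,k)}+I^{(k,m)}\big)Z^{(m)}Z^{(k)}.\tag{B.1}$$

*Proof of Lemma B.1.* Integrating Assumption 3.2 over $\mathcal I_m$ gives
$$\langle Y_t(\mathbf W,\mathbf 0)\rangle_m=\mu^{(m)}_{Y^{\rm ctrl}}+\Xi^{{\rm inst},(m)}W^{(m)}+\sum_kI^{(m,k)}W^{(k)}.$$
The normalization of the kernel gives $\Xi^{{\rm inst},(m)}+\sum_kI^{(m,k)}=\Xi^{(m)}$. Substituting $2W^{(k)}=1+Z^{(k)}$, we obtain
$$2\langle Y_t(\mathbf W,\mathbf 0)\rangle_m=a_m+\Xi^{{\rm inst},(m)}Z^{(m)}+\sum_kI^{(m,k)}Z^{(k)}.$$
To get $P$, multiply by $Z^{(m)}$, sum over $m$, and subtract $\delta^{\rm gate}$. Since $(Z^{(m)})^2=1$, the constant term is $\delta^{\rm inst}+\sum_mI^{(m)}-\delta^{\rm gate}=b$. The other terms are those in (B.1). ∎

*Proof of Theorem 3.1.* Take expectations in (2.1). Assumption 3.3 gives $\mathbb E\,\mathcal E_{\rm meas}=0$, and Assumption 3.1 gives $\mathbb E\bar p=\mathbb EP$ and $\mathbb E\bar q=\mathbb EQ$. By Lemma B.1, $\mathbb EP=b$. For $t\in\mathcal I_m$,
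$$\mathbb Eq_t=2\,\mathbb E\big[Z^{(m)}\delta_t^{\rm simul}(\mathbf W)\big]=\mathbb E[\delta_t^{\rm simul}(\mathbf W)\mid W^{(m)}=1]-\mathbb E[\delta_t^{\rm simul}(\mathbf W)\mid W^{(m)}=0].$$
Hence $\mathbb EQ=\sum_mS^{(m)}$. ∎

### B.2. Proof of Theorem 3.2

**Lemma B.2 (Averaging over event times).** *If $g_t$ and $h_t$ are determined by the designs, then*
$$\mathbb E[\bar g\,\bar h]=\mathbb E\big[\langle g_t\rangle\langle h_t\rangle\big]+\rho(g,h)/n .$$

*Proof of Lemma B.2.* Given the designs, $g_{t_i}h_{t_j}$ has mean $\langle g_t\rangle\langle h_t\rangle$ for the $n(n-1)$ pairs with $i\ne j$. It has mean $\langle g_th_t\rangle$ for the $n$ pairs with $i=j$. Sum, divide by $n^2$, and take expectations. ∎

*Proof of Theorem 3.2.* We treat the three errors in (2.1) in turn.

*Measurement errors.* The variable $Z_{t_i}(p_{t_j}+q_{t_j})$ is a function of $(\mathbf W,\mathbf W^{\rm s},t_i,t_j)$, so it is orthogonal to $\varepsilon^{(i)}$ by Assumption 3.3. Thus $\mathcal E_{\rm meas}$ is orthogonal to $\bar p+\bar q$. Squaring (2.1) and using $\mathbb E\,\mathcal E_{\rm meas}=0$ and $\mathbb E\bar p=b$ gives (3.1).

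Separating $i=j$ from $i\ne j$, we also have
$$\mathbb E[\mathcal E_{\rm meas}^2]=\frac4n\langle v(t)\rangle+\frac{4(n-1)}n\iint\mathbb E[Z_tZ_u]\,c(t,u)f(u)f(t)\,du\,dt .$$
Here $\mathbb E[Z_tZ_u]$ is $1$ if $t$ and $u$ lie in the same interval and $0$ otherwise. This proves (3.2).

*The primary experiment.* By Lemma B.2, $\operatorname{Var}(\bar p)=\operatorname{Var}(P)+\rho(p,p)/n$. By (B.1) and orthonormality,
$$\operatorname{Var}(P)=\sum_ma_m^2+\sum_{m<k}\big(I^{(m,k)}+I^{(k,m)}\big)^2 .$$
Expanding the squares in the last sum gives (3.3).

*Simultaneous experiments.* By Lemma B.2, it remains to show that $\mathbb E[Q^2]=\sum_{m,k}S_{\rm var}^{(m,k)}$ and $\mathbb E[PQ]=\sum_{m,k}S_{\rm cov}^{(m,k)}$. Conditioning on $(W^{(m)},W^{(k)})$ shows that, whether or not $m=k$,
$$\Delta_{mk}F=\mathbb E[Z^{(m)}Z^{(k)}F],\qquad\Delta_{mk}^\dagger F=\mathbb E[2W^{(m)}Z^{(k)}F].$$
Let $Q_k=2Z^{(k)}\langle D_t\rangle_k$, so that $Q=\sum_kQ_k$. By Fubini's theorem and the tower property, the definitions in Appendix A become
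$$\begin{aligned}
S_{\rm var}^{(m,k)}&=\mathbb E[Q_mQ_k], & S_1^{(k,m)}&=\mathbb E[Z^{(m)}Q_k],\\
S_2^{(m,k)}&=\mathbb E[2W^{(m)}Q_k], & S_3^{(m,k)}&=\mathbb E\big[2Z^{(m)}\langle\delta_t^{\rm co}(\mathbf W)\rangle_m\,Q_k\big].
\end{aligned}\tag{B.2}$$
Summing the first identity over $m$ and $k$ proves (3.4).

For (3.5), use Assumption 3.2 together with $Z^{(m)}W^{(m)}=W^{(m)}$ and $1=2W^{(m)}-Z^{(m)}$ to write
$$\langle p_t\rangle_m=\big(\delta^{\rm gate}\mu^{(m)}+2\mu^{(m)}_{Y^{\rm ctrl}}\big)Z^{(m)}+\big(\Xi^{{\rm inst},(m)}-\delta^{\rm gate}\mu^{(m)}\big)2W^{(m)}+2Z^{(m)}\langle\delta_t^{\rm co}(\mathbf W)\rangle_m .$$
Multiply by $Q_k$, take expectations using (B.2), and sum over $m$ and $k$. The left side becomes $\mathbb E[PQ]$. After $m$ and $k$ are interchanged in the first term, the right side is the sum of (A.1). ∎

### B.3. Proof of Proposition 3.1

*Proof of Proposition 3.1.* Condition 1 gives $\langle D_t\rangle_m=\sum_{\ell,k}L_\ell^{(m,k)}W_\ell^{{\rm s}(k)}$ and $\sum_{\ell,k}L_\ell^{(m,k)}=G^{(m)}$. With $Z_\ell^{{\rm s}(k)}=2W_\ell^{{\rm s}(k)}-1$, it follows that
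$$Q=\sum_mG^{(m)}Z^{(m)}+\sum_{m,\ell,k}L_\ell^{(m,k)}Z^{(m)}Z_\ell^{{\rm s}(k)} .$$
The products of signs here are distinct and nonconstant, and only the $Z^{(m)}$ also occur in (B.1). Orthonormality gives
$$\mathbb EQ=0,\qquad\mathbb E[Q^2]=\sum_m\big[G^{(m)}\big]^2+\sum_{m,\ell,k}\big[L_\ell^{(m,k)}\big]^2,\qquad\mathbb E[PQ]=\sum_ma_mG^{(m)} .$$
Sections B.1 and B.2 identified these three expectations with $\sum_mS^{(m)}$, $\sum_{m,k}S_{\rm var}^{(m,k)}$, and $\sum_{m,k}S_{\rm cov}^{(m,k)}$, respectively. ∎
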